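\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\bp}{\beta^{\psi}}
\newcommand{\tb}{\tilde{\beta}}

\title{A Short Proof of Implicit Regularization for\\ Variance Reduced Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A least squares problem may have many solutions, and the algorithm then decides which one is returned. Luo, Huo and Mei proved that variance reduced stochastic mirror descent (VRSMD) selects the solution that minimizes the mirror map. They gave a sublinear rate for one version of the algorithm and a linear rate for another. We give a short proof of their full theorem that works from the definitions and quotes no result from optimization theory. One sum over the whole run bounds the loss. One orthogonal projection then yields both the implicit regularization and the linear rate. All constants improve, and the step-size may be twelve times larger. A separate argument removes their boundedness assumption and lowers their iteration count in the sublinear case from $\mathcal{O}(\epsilon^{-2})$ to $\mathcal{O}(\epsilon^{-1})$.
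\end{abstract}

\section{Introduction}
An overparameterized linear model has many best fits. With a suitable starting point, mirror descent and its stochastic version approach the interpolant with the smallest value of the mirror map \cite{gunasekar,azizan,jinluzhang}. No penalty appears in the objective, so this effect is called implicit regularization.

Variance reduction \cite{johnson} permits a constant step-size even when the data cannot be fitted exactly. Luo, Huo and Mei \cite[Theorem 1]{luo} showed that it preserves implicit regularization. Their proof, the only one of this theorem that we know, rests on eight lemmas and a general convergence result. It passes through co-coercivity, dual forms of strong convexity, a Lyapunov function, and the theorem that the Polyak--\L{}ojasiewicz (PL) inequality implies quadratic growth \cite{karimi}.

This paper has two results:
\begin{itemize}
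\item We prove their theorem, with better constants, without any of these tools. We analyze only one version of VRSMD, because the other consists of restarts of it. The proof takes one lemma and one proposition.
\item We show that the iterates converge without an assumed bound on the gradient of the mirror map, and we improve the sublinear rate. The first result does not depend on this one.
\end{itemize}

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\col(X^T)$ for the row space of $X$, and $\mathcal{N}(X)=\col(X^T)^\perp$ for its null space. The Bregman divergence of $\psi$ is $D_\psi(u,w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle$.

\textbf{Organization}. Section \ref{sec:form} fixes the setting. Section \ref{sec:main} states the main theorem and checks that it contains the original one. Section \ref{sec:further} gives the additional convergence result, and Section \ref{sec:concl} concludes. Appendix \ref{app:compare} compares our argument with earlier work. Appendices \ref{app:lem}--\ref{app:thm} contain the whole proof of the main theorem, and Appendix \ref{app:further} proves the additional result.

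\section{Formulation and Algorithm}\label{sec:form}

\subsection{Formulation}
Let $X\in\R^{n\times p}$ be a nonzero matrix with rows $x_1^T,\dots,x_n^T$, and let $y\in\R^n$. The objective is
\[
F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta),\qquad f_i(\beta)=\frac12(x_i^T\beta-y_i)^2 .
\]
The system $X\beta=y$ need not be solvable. Put $L=\max_i\|x_i\|^2$ and $H=X^TX/n$. Let $\sigma$ be the smallest nonzero singular value of $X$, which is written $s_m$ in \cite{luo}.

The mirror map $\psi:\R^p\to\R$ is differentiable and strongly convex. The target is the unique solution of
\begin{equation}\label{eq:target}
\bp=\arg\min\{\psi(\beta): F(\beta)=\min F\}.
\end{equation}
Since $F$ is quadratic and $\nabla F(\bp)=0$, we have $\nabla F(\beta)=H(\beta-\bp)$. We track two nonnegative quantities:
\begin{align}
G(\beta)&:=F(\beta)-F(\bp)=\frac{1}{2n}\|X(\beta-\bp)\|^2,\label{eq:G}\\
D(\beta)&:=D_\psi(\bp,\beta)=\psi(\bp)-\psi(\beta)+\langle\nabla\psi(\beta),\beta-\bp\rangle.\label{eq:D}
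\end{align}

\subsection{VRSMD Algorithm}
We recall Algorithm 1 of \cite{luo}. Fix a step-size $\eta>0$, an epoch length $m$, a number of epochs $S$, and a starting point $\beta^1_1=\tb^0$. Let $T=mS$. All random draws are uniform and independent. Epoch $s=1,\dots,S$ runs as follows.
\begin{enumerate}
\item For $t=1,\dots,m$, draw $i\in\{1,\dots,n\}$ and define $\beta^s_{t+1}$ by
\begin{equation}\label{eq:update}
\nabla\psi(\beta^s_{t+1})=\nabla\psi(\beta^s_t)-\eta v^s_t,\qquad
v^s_t=\nabla f_i(\beta^s_t)-\nabla f_i(\tb^{s-1})+\nabla F(\tb^{s-1}).
\end{equation}
\item Draw the next \emph{snapshot} $\tb^s$ from $\beta^s_1,\dots,\beta^s_m$.
\item In \textbf{Option I}, continue from $\beta^{s+1}_1=\beta^s_{m+1}$. In \textbf{Option II}, continue from $\beta^{s+1}_1=\tb^s$.
\end{enumerate}
Option I draws its output $\beta^a$ from the $T$ iterates $\beta^s_t$ with $t\le m$ and $s\le S$. Option II outputs $\beta^a=\tb^S$.

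\begin{remark}\label{rem:restart}
Epoch $s$ of Option II starts with both the iterate and the snapshot at $\tb^{s-1}$, and it returns one of its $m$ iterates at random. It is therefore exactly a run of Option I with $S=1$, started at $\tb^{s-1}$.
\end{remark}

\section{Implicit Regularization}\label{sec:main}
We need three definitions.

\begin{definition}[Strong convexity and smoothness]
The map $\psi$ is $\alpha$-strongly convex, where $\alpha>0$, if $D_\psi(u,w)\ge\frac\alpha2\|u-w\|^2$ for all $u,w$. It is $\ell$-smooth if $\|\nabla\psi(u)-\nabla\psi(w)\|\le\ell\|u-w\|$ for all $u,w$.
\end{definition}
Adding the strong convexity inequalities for $(u,w)$ and $(w,u)$ gives
\begin{equation}\label{eq:mono}
\alpha\|u-w\|^2\le\langle\nabla\psi(u)-\nabla\psi(w),u-w\rangle .
\end{equation}

\begin{definition}[$\epsilon$-solution]
A random point $\beta$ is an $\epsilon$-solution of \eqref{eq:target} if $\E G(\beta)\le\epsilon$ and $\E[\psi(\beta)-\psi(\bp)]\le\epsilon$.
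\end{definition}

\begin{definition}[Admissible point]
A point $\beta$ is admissible if $\nabla\psi(\beta)\in\col(X^T)$.
\end{definition}
Each $v^s_t$ is a linear combination of the $x_i$. Hence all iterates are admissible when $\tb^0$ is. The point $\bp$ is also admissible, because it minimizes $\psi$ over $\bp+\mathcal{N}(X)$.

We first bound the loss. Throughout, write
\[
c=L\eta^2/\alpha,\qquad D_0=D(\tb^0),\qquad G_0=G(\tb^0).
\]

\begin{proposition}\label{prop}
Let $\psi$ be $\alpha$-strongly convex and let $\eta<\alpha/(2L)$. From any starting point, Option I satisfies
\[
\E G(\beta^a)\le\frac KT,\qquad\text{where}\quad K=\frac{D_0/2+cmG_0}{\eta-2c}.
\]
\end{proposition}

The main theorem is the following sharper form of \cite[Theorem 1]{luo}.

\begin{theorem}\label{thm:main}
Let $\psi$ be $\alpha$-strongly convex, let $\eta<\alpha/(2L)$, and let $\tb^0$ be admissible. Suppose that $\|\nabla\psi(\beta^a)\|\le B$ almost surely. Then
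\begin{equation}\label{eq:main}
\E[F(\beta^a)-F(\bp)]\le R,\qquad
\E[\psi(\beta^a)-\psi(\bp)]\le\frac{B}{\sigma}\sqrt{2nR},
\end{equation}
with $R$ as follows.

\textbf{(a)} For Option I, $R=K/T$. Thus $T=\mathcal{O}(\epsilon^{-1}+\epsilon^{-2})$ steps give an $\epsilon$-solution.

\textbf{(b)} For Option II, if $\psi$ is also $\ell$-smooth, $R=\rho^SG_0$, where
\[
\rho=\frac{c+\ell n/(m\sigma^2)}{\eta-2c}.
\]
If the same $B$ works for every $S$, then $\E\|\beta^a-\bp\|^2\to0$ as $S\to\infty$ in case (a), and in case (b) when $\rho<1$.
\end{theorem}

\begin{remark}[The original statement]
Theorem 1 of \cite{luo} assumes $\eta<\alpha/(24L)$, that is, $\eta>24c$. Its part (a) asserts the first and second inequalities of \eqref{eq:main} with
\[
R=\frac{D_0+12cmG_0}{(\eta-8c)T}\qquad\text{and}\qquad R=\frac{D_0+12cmG_0}{(\eta-24c)T},
\]
respectively. Its part (b) asserts both inequalities with $R=(\tau')^SG_0$, where
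\[
\tau'=\frac{12c+\ell n/(m\sigma^2)}{\eta-12c}<1.
\]
In each case our numerator is no larger and our denominator is larger, so Theorem \ref{thm:main} implies all four inequalities. This includes the printed denominator $\eta-8c$, for which the proof in \cite{luo} gives only $\eta-24c$.
\end{remark}

\begin{remark}
For the bounds \eqref{eq:main} in case (a), we use strong convexity only between consecutive iterates. Ordinary convexity suffices elsewhere. The proof therefore also covers the use of $\psi=\|\cdot\|_{1+\delta}^{1+\delta}$ in \cite[Section 4]{luo}, where the iterates are assumed to stay in a fixed box.
\end{remark}

The idea behind the theorem is as follows. Let $w$ be the displacement of an admissible point $\beta$ from the nearest minimizer of $F$. The difference $\psi(\beta)-\psi(\bp)$ lies between the derivatives of $\psi$ along $w$ at the two ends of this segment. The upper estimate is at most $B\|w\|$, which gives implicit regularization. The distance between the two estimates bounds $D(\beta)$ and is at most $\ell\|w\|^2$, which gives the linear rate on restarting.

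\section{Further Understanding of Implicit Regularization}\label{sec:further}
The constant $B$ is an assumption on the random output, and it is hard to check in advance. Convergence to $\bp$ does not need it.

\begin{theorem}\label{thm:further}
Let $\psi$ be $\alpha$-strongly convex, let $\eta<\alpha/(2L)$, and let $\tb^0$ be admissible.

\textbf{(a)} Put $C(u)=\frac{n}{2\eta\sigma^2}\big[\|\nabla\psi(\tb^0)-u\|^2+4L\eta^2(2K+mG_0)\big]$. Option I satisfies
\[
\E[\psi(\beta^a)-\psi(\bp)]\le\frac{C(0)}{T},\qquad
\E\|\beta^a-\bp\|^2\le\frac{C(\nabla\psi(\bp))}{\alpha T}.
\]
If it is run indefinitely, its iterates converge to $\bp$ almost surely.

\textbf{(b)} If $\psi$ is also $\ell$-smooth, Option II satisfies
$\E\|\beta^a-\bp\|^2\le\frac{4\ell n}{\alpha\sigma^2}\rho^SG_0$.
\end{theorem}

By part (a) and Proposition \ref{prop}, Option I finds an $\epsilon$-solution in $T=\mathcal{O}(\epsilon^{-1})$ steps.

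\section{Conclusions and Future Research}\label{sec:concl}
For least squares, one loss bound and one projection account for the implicit regularization of both versions of VRSMD. Two questions remain. The first is to find the largest step-size for which the conclusions hold. The second is to treat accelerated methods. Lemma \ref{lem} below does not refer to the algorithm, so it applies to any method whose output is admissible. Averaging in the primal variables, however, need not preserve admissibility.

\appendix
\section{Comparison with Earlier Work}\label{app:compare}
Luo, Huo and Mei first prove convergence for general convex finite sums in an arbitrary norm, and then specialize to least squares. That general result has its own interest and we do not reprove it. For the implicit regularization theorem, the two proofs compare as follows.

\textbf{Difference in the loss bound:} Their proof derives a variance bound from co-coercivity (their Lemmas 2 and 3). It controls the mirror step by two dual forms of strong convexity (their Lemmas 6 and 7), and then builds a Lyapunov function over epochs. We complete a square, compute two moments, and solve one linear inequality for the total expected loss.

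\textbf{Difference in the linear rate:} Their proof verifies the PL inequality, converts it to quadratic growth (their Lemma 8), and applies the descent lemma (their Lemma 1). It then runs a second epoch recursion, in which the comparison point changes with the snapshot. We omit all of these steps. The comparison point is always $\bp$, and the projection that gives implicit regularization also lets us restart Proposition \ref{prop}.

\textbf{Ideas taken from earlier work:} The individual estimates are of known types, and our contribution is the short route through them. Inequality \eqref{eq:step} is the classical mirror descent estimate \cite{beck}. The splitting of $v_k$ behind \eqref{eq:moments} is due to \cite{johnson}. Its least squares form appears in \cite[Lemma 3.1]{jinchen}, and a Bregman form appears in \cite{dragomir}. Row space invariance is used in \cite{gunasekar,azizan,luo}, and the upper bound on $\psi(\beta)-\psi(\bp)$ in Lemma \ref{lem} is the one in \cite{luo}. Bounds on $D$ by the squared residual are standard for Bregman--Kaczmarz methods \cite{schopfer,tondji}, and \cite{tondji} combines them with restarts. Finally, the proof of Theorem \ref{thm:further}(a) adapts the dual distance argument of \cite[Lemmas 3.2 and 3.3]{jinchen}, which treats a Euclidean variant of the algorithm on consistent systems. Every estimate that we use is proved below.

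\section{A Lemma}\label{app:lem}
\begin{lemma}\label{lem}
Let $\beta$ be admissible, and let $w$ be the orthogonal projection of $\beta-\bp$ onto $\col(X^T)$. Then
\[
\|w\|^2\le\frac{2n}{\sigma^2}G(\beta)\qquad\text{and}\qquad
\psi(\beta)-\psi(\bp)\le\|\nabla\psi(\beta)\|\,\|w\|.
\]
If $\psi$ is $\ell$-smooth, then also $D(\beta)\le\ell\|w\|^2$.
\end{lemma}

\begin{proof}
We have $Xw=X(\beta-\bp)$, and $\|Xw\|\ge\sigma\|w\|$ because $w\in\col(X^T)$. By \eqref{eq:G}, this proves the first claim and shows that $\beta-w$ minimizes $F$. Hence $\psi(\bp)\le\psi(\beta-w)$, and
\[
\langle\nabla\psi(\beta-w),w\rangle
\le\psi(\beta)-\psi(\beta-w)
\le\psi(\beta)-\psi(\bp)
=\langle\nabla\psi(\beta),w\rangle-D(\beta).
\]
The first step is convexity, and the last is \eqref{eq:D} together with admissibility. The equality gives the second claim, since $D\ge0$. Comparing the two ends gives the third.
\end{proof}

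\section{Proof of Proposition \ref{prop}}\label{app:prop}
\begin{proof}
Number the steps of Option I consecutively, with iterates $\beta_1=\tb^0,\dots,\beta_{T+1}$ and directions $v_1,\dots,v_T$. Put $e_k=\beta_k-\bp$ and
\[
A=\sum_{k=1}^T\E G(\beta_k)=T\,\E G(\beta^a).
\]
By \eqref{eq:D} and \eqref{eq:update},
\begin{align}
D(\beta_k)-D(\beta_{k+1})
&=\eta\langle v_k,e_k\rangle+\eta\langle v_k,\beta_{k+1}-\beta_k\rangle+D_\psi(\beta_{k+1},\beta_k)\notag\\
&\ge\eta\langle v_k,e_k\rangle-\frac{\eta^2}{2\alpha}\|v_k\|^2,\label{eq:step}
\end{align}
using strong convexity and $\eta\langle v,d\rangle+\frac\alpha2\|d\|^2\ge-\frac{\eta^2}{2\alpha}\|v\|^2$.

Let $\tb=\bp+\tilde e$ be the snapshot used at step $k$. Let $\E_k$ average over the index $i$ drawn at that step, given the past. Then
\[
v_k=x_ix_i^Te_k-\big(x_ix_i^T\tilde e-H\tilde e\big).
\]
The first term has mean $He_k$ and second moment at most $L\,\E_k(x_i^Te_k)^2=2LG(\beta_k)$. The bracket is $x_ix_i^T\tilde e$ minus its mean, so its second moment is at most $2LG(\tb)$. With $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, we obtain
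\begin{equation}\label{eq:moments}
\E_k\langle v_k,e_k\rangle=2G(\beta_k),\qquad
\E_k\|v_k\|^2\le4L\big(G(\beta_k)+G(\tb)\big).
\end{equation}

Each snapshot is used $m$ times, and each one after $\tb^0$ is drawn from the $m$ iterates of the previous epoch. The expected snapshot losses over all $T$ steps therefore total at most $mG_0+A$, and so
\begin{equation}\label{eq:energy}
\sum_{k=1}^T\E\|v_k\|^2\le4L(2A+mG_0).
\end{equation}
Now sum \eqref{eq:step} over $k$, take expectations, and use $D\ge0$:
\[
D_0\ge2\eta A-2c(2A+mG_0).
\]
Since $\eta>2c$, this says $A\le K$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}
\begin{proof}
All iterates are admissible, so Lemma \ref{lem} applies to them. In case (a), the bound $\E G(\beta^a)\le R$ is Proposition \ref{prop}. In case (b), Lemma \ref{lem} gives $D\le2\ell nG/\sigma^2$ at every snapshot. By Remark \ref{rem:restart} and Proposition \ref{prop} with $S=1$,
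\[
\E\big[G(\tb^s)\mid\tb^{s-1}\big]
\le\frac{D(\tb^{s-1})/(2m)+cG(\tb^{s-1})}{\eta-2c}
\le\rho\,G(\tb^{s-1}).
\]
Hence $\E G(\beta^a)\le\rho^SG_0=R$.

In both cases, Lemma \ref{lem} at $\beta=\beta^a$ and the Cauchy--Schwarz inequality give
\[
\E[\psi(\beta^a)-\psi(\bp)]\le B\,\E\|w\|,\qquad \E\|w\|\le\frac{\sqrt{2nR}}{\sigma}.
\]
This proves \eqref{eq:main}. In case (a), both bounds are at most $\epsilon$ once $T\ge\max\{K/\epsilon,\ 2nB^2K/(\sigma\epsilon)^2\}$.

Finally, \eqref{eq:mono} and the admissibility of $\beta^a$ and $\bp$ give
\[
\alpha\,\E\|\beta^a-\bp\|^2\le\E\langle\nabla\psi(\beta^a)-\nabla\psi(\bp),w\rangle\le\big(B+\|\nabla\psi(\bp)\|\big)\,\E\|w\|,
\]
which tends to zero with $R$.
\end{proof}

\section{Proof of Theorem \ref{thm:further}}\label{app:further}
\begin{proof}
(a) Keep the notation of Appendix \ref{app:prop}. Let $H^+$ be the pseudoinverse of $H$ and put $Q(\theta)=\theta^TH^+\theta$, so that $0\le Q(\theta)\le n\|\theta\|^2/\sigma^2$. Fix $u\in\col(X^T)$ and put $\theta_k=\nabla\psi(\beta_k)-u\in\col(X^T)$. We have $\theta_{k+1}=\theta_k-\eta v_k$ and $\E_kv_k=He_k$. Since $H^+H$ is the orthogonal projection onto $\col(X^T)$,
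\[
\E_kQ(\theta_{k+1})=Q(\theta_k)-2\eta\langle\theta_k,e_k\rangle+\eta^2\,\E_kQ(v_k).
\]
Sum over $k$ and take expectations. By \eqref{eq:energy} and $A\le K$,
\[
\sum_{k=1}^T\E\langle\nabla\psi(\beta_k)-u,\ \beta_k-\bp\rangle\le C(u).
\]
For $u=0$, the inner product is at least $\psi(\beta_k)-\psi(\bp)$ by convexity. For $u=\nabla\psi(\bp)$, it is at least $\alpha\|e_k\|^2$ by \eqref{eq:mono}. Dividing by $T$ proves both bounds. Since $C(u)$ does not depend on $T$, we also get $\E\sum_{k\ge1}\|e_k\|^2<\infty$. Hence $e_k\to0$ almost surely.

(b) Strong convexity and Lemma \ref{lem} give $\frac\alpha2\|\beta^a-\bp\|^2\le D(\beta^a)\le2\ell nG(\beta^a)/\sigma^2$. Apply the bound $\E G(\beta^a)\le\rho^SG_0$ from Appendix \ref{app:thm}, whose proof did not use $B$.
\end{proof}

\end{document}
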